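# When Mis-measured Event Times Identify Disease Risk under Dependent Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk models built from electronic health records usually assume that the end of follow-up is independent of disease onset given covariates. Without such an assumption, risk is not nonparametrically identified even if every onset during follow-up is dated exactly. We show that inexact dates can identify it. The data are current status labels and one censored surrogate date, equal to the onset time plus an independent error on an unknown smooth time scale. The error law and the dependence between onset and follow-up are unknown. Suppose that onset has a positive conditional density after a known earliest age, that follow-up can end near that age, and that the negative errors fill an interval ending at zero. Then risk on the follow-up window is identified, for every such dependence and window, if and only if the left tail of the error law satisfies a completeness condition. Normal mixture, logistic and Student errors satisfy it, and Laplace errors do not. If the surrogate can precede onset by only a bounded amount, the sharp bounds are Peterson's bounds with follow-up extended by that amount. Under further conditions we also treat general follow-up windows. Finally, in the first setting, with error tails of Gaussian order and uniform regularity bounds, the minimax rate from $n$ labels and polynomially many unlabeled records is $(\log n)^{-3/4}$.

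## 1 Introduction

Electronic health records (EHRs) rarely contain the onset time $T$ of a disease. They contain surrogates for it, such as the date of a first diagnostic code, and these are seen only until the patient's follow-up time $C$. Chart review can add the status $\delta=I(T\le C)$ for some patients. Chan, Hou, Wang and Cai (2021) proposed a model for such data in which a surrogate differs from $T$ by an independent error on an unknown time scale. They used it to estimate the coefficients of a transformation model more efficiently. Zhou, Wang and Wang (2026) pursue the same goal with doubly censored data.

The estimating equations of Chan et al. require $T$ and $C$ to be independent given the covariates $Z$. This is doubtful in an EHR, where a record may end because the patient is too well to seek care, transfers to a specialist, or dies. The difficulty is classical. Censored data do not identify the law of $T$ (Tsiatis, 1975), and yield only the bounds of Peterson (1976). Observing $C$ for everyone does not reveal the law of $T$ on $\{T>C\}$ either (Fine, Jiang and Chappell, 2001).

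Existing remedies add structure. One can fix the copula of $(T,C)$ (Zheng and Klein, 1995; Ma, Hu and Sun, 2015), or combine a parametric copula with models for the margins (Czado and Van Keilegom, 2023; Deresa and Van Keilegom, 2024). One can restrict how covariates act (Heckman and Honoré, 1989; Shih, Lo and Wilke, 2026). Ying (2022) uses two sets of proxies for latent factors that would make censoring independent, with exactly dated events. Closest in spirit is the instrument of d'Haultfœuille (2010) for nonignorable missingness, which is related to selection only through the outcome. There, complete cases show how the instrument relates to the outcome. Here $T$ is never observed, and the instrument is itself censored.

We show that the measurement model of Chan et al. can replace independent censoring. A surrogate is sometimes premature, so a code recorded before $C$ may belong to an onset after $C$. Such codes carry information about the period that censoring hides. We prove three results, none of which uses a copula or a regression model.

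1. Suppose that follow-up can end near a known earliest onset age, and that two support conditions hold. With the time scale and error law both unknown, we characterize the error laws that always give identification. For errors that are bounded below, we find the sharp bounds on risk.
2. For a general follow-up window, we prove identification under a positivity condition and a condition on the zeros of conditional Laplace transforms. One version allows an unknown scale and assumes analytic errors with a light left tail. The other assumes a known scale and onset bounded away from zero, and uses the criterion of the first result.
3. In the first setting, with left tails of Gaussian order and uniform regularity bounds, the minimax rate is $(\log n)^{-3/4}$ when the cohort size is at most polynomial in the number $n$ of labels.

Section 2 states these results. Section 3 applies them to the transformation model, and Section 4 discusses their limits. The proofs are in the appendices.

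## 2 Methods

Let $T\in(0,\infty]$, where $T=\infty$ means that the disease never occurs. Let $Z\in\mathbb R^p$ and $W=(C,Z)$. Throughout, $C>0$ has a continuous distribution with support $[C_l,C_r]$, where $C_r<\infty$. One surrogate time $\mathcal T$ suffices. As in Chan et al., we assume
$$
H(\mathcal T)=H(T)+\epsilon,\qquad \epsilon\text{ independent of }(T,C,Z). \tag{1}
$$
Here $H:(0,\infty)\to\mathbb R$ is a continuously differentiable bijection with $H'>0$, and $H(\infty)=\infty$. The real variable $\epsilon$ has distribution function $F$. Among $N$ independent patients, $n$ are labeled and provide
$$
O=\{\delta,\ C,\ Z,\ \mathcal T\wedge C,\ I(\mathcal T\le C)\}.
$$
The others provide the same variables without $\delta$.

A *structure* is a triple $\theta=(H,F,P)$, where $P$ is the law of $(T,C,Z)$. Two structures are *equivalent* if they give the same law of $O$. A quantity is *identified at $\theta$* within a class if it has the same value at all members of the class equivalent to $\theta$. An increasing affine change of $H$, with the matching rescaling of $\epsilon$, changes neither $P$ nor the law of $O$.

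Write $U=H(T)$. Densities of $U$ refer to its finite part, so mass at infinity is always allowed. For a finite signed measure $Q$ on $\mathbb R$, put $F*Q(x)=\int F(x-u)\,Q(du)$.

**Definition.** $F$ is *lead complete* if $Q=0$ is the only finite signed measure with support bounded below for which $F*Q$ vanishes on a left half-line.

This property depends only on the far left tail of $F$, which governs how far the surrogate can lead the onset. It is an analogue for measures of cyclicity under the backward shift (Douglas, Shapiro and Shields, 1970). Call $F$ *strip analytic* if it extends to a bounded holomorphic function on some strip $|\operatorname{Im}x|<r$.

**Lemma 1.** *$F$ is lead complete in each of the following cases:*

*(i) $F>0$ everywhere, and $F(x)=O(e^{kx})$ as $x\to-\infty$ for every $k>0$;*

*(ii) $F$ is strip analytic.*

*It is not lead complete if, on some left half-line, it is zero or a multiple of an exponential function.*

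Case (i) requires no smoothness. Case (ii) includes finite normal mixtures and the logistic and Student laws. The last statement applies to the Laplace law.

### 2.1 Identification

#### 2.1.1 When follow-up can end near the earliest onset

Let $t_0>0$ be a known age before which the disease cannot begin, although a code may be recorded. Let $\mathcal M(t_0)$ be the class of all structures with $T>t_0$, normalized by $H(t_0)=0$. The following conditions are imposed only on the true structure.

**(C1)** Given $W$, the variable $U$ has a density that is positive on $(0,\infty)$. Also, $C_l\le t_0<C_r$.

**(C2)** For some $a\in(0,\infty]$, the support of $F$ meets $(-\infty,0]$ in the set $\{x\in\mathbb R:-a\le x\le0\}$.

We call $a$ the maximal lead. Apart from positivity, (C1) leaves the dependence between $T$ and $C$ unrestricted.

**Theorem 1.**

*(a) Let $\theta\in\mathcal M(t_0)$ satisfy (C1) and (C2), with $F$ lead complete. Then the following are identified at $\theta$ within $\mathcal M(t_0)$:*

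- *the risk $P(T\le t\mid C,Z)$ for all $t\le C_r$, including $t>C$;*
- *the cure probability $P(T=\infty\mid C,Z)$;*
- *the scale $H$ on $(0,C_r]$, up to a positive factor.*

*(b) Suppose that $F$ is not lead complete, and fix $H$. For every sufficiently large $C_r$, there are two equivalent structures in $\mathcal M(t_0)$ with this $H$ and $F$, both satisfying (C1), whose values of $P(T\le t)$ differ at some $t<C_r$. In one of them, $T$ is independent of $(C,Z)$.*

*(c) Let $\theta\in\mathcal M(t_0)$ satisfy (C1) and (C2) with $a<\infty$, and put $C^+=H^{-1}\{H(C)+a\}$. Fix $t\in(t_0,C_r]$. As $\tilde\theta$ ranges over the members of $\mathcal M(t_0)$ equivalent to $\theta$, the risk $\tilde P(T\le t\mid Z)$ ranges over exactly the measurable functions satisfying*
$$
P(T\le t,\ T<C^+\mid Z)\ \le\ \tilde P(T\le t\mid Z)\ \le\ P(T\wedge C^+\le t\mid Z)\quad\text{a.s.} \tag{2}
$$

Among error laws satisfying (C2), lead completeness is therefore necessary and sufficient for identification at every structure satisfying (C1). The criterion is the same whether $H$ and $F$ are known or unknown.

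With exact onset dates one obtains Peterson's bounds, which are (2) with $C$ in place of $C^+$. Part (c) shows that a surrogate with maximal lead $a$ is worth exactly $a$ further units of follow-up on the scale $H$.

The proof uses the labels twice. Cases whose follow-up ends just after $t_0$ have a nearly known onset time. The law of their early codes, and its first-order change as follow-up lengthens, determine $H$ before $t_0$ and the negative half of $F$. Early codes in any other group then determine that group's law of $U$. Finally, $H(C)$ is the point that separates the values of $U$ for cases from those for non-cases.

#### 2.1.2 When the follow-up window is general

Theorem 1 relies on patients with $C$ close to $t_0$, a thin set in the sense of Khan and Tamer (2010). The next result does not need such patients.

**(C3)** Given $W$, the variable $U$ has a density that is positive and continuous at $H(C)$.

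**(C4)** For each complex $\lambda$ with $\operatorname{Re}\lambda\ge0$, neither $E(\delta e^{\lambda U}\mid W)$ nor $E\{(1-\delta)e^{-\lambda U}I(U<\infty)\mid W\}$ is almost surely zero.

For example, (C4) holds if the conditional density is continuous and strictly unimodal on $\mathbb R$, and its mode falls on each side of $H(C)$ with positive probability. This is verified in Appendix C.

**Theorem 2.** *Let $\theta$ satisfy (C3) and (C4).*

*(a) Suppose that $F$ is strip analytic and*
$$
F(x-r)/F(x)\to0\quad\text{as }x\to-\infty,\ \text{for every }r>0. \tag{3}
$$
*Then $P(T\le t\mid C,Z)$ for $t\le C_r$, and $P(T=\infty\mid C,Z)$, are identified at $\theta$ within the class of structures that satisfy (C3) and have a strip analytic error law. So is $H$ on $(0,C_r]$, up to an affine map.*

*(b) Suppose that $F$ is lead complete and $T$ is bounded away from zero. Then the whole law of $(T,C,Z)$ is identified at $\theta$ within the class of structures with the same $H$, an arbitrary error law, and $T$ bounded away from zero.*

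The proof removes $F$ by cross-multiplying the equations for the two labels. Pei and Shen (2016) used this device for a bounded discrete variable in a regression discontinuity design. Condition (C4) plays the role of the dependence condition in Gassiat, Le Corff and Lehéricy (2022). In both of those papers the noisy variable is uncensored and its scale is known.

### 2.2 Estimation

Fix $t_0=C_l<C_r$. Let $\Theta_A$ consist of the structures in $\mathcal M(t_0)$ with the following properties.

**(R1)** The derivative of $y\mapsto H(e^y)$ lies in $[1/A,A]$ and is $A$-Lipschitz.

**(R2)** On $(-\infty,0]$, $F$ has an $A$-Lipschitz density $f$ with $A^{-1}e^{-Ax^2}\le f(x)\le Ae^{-x^2/A}$.

**(R3)** The density of $C$ on $[t_0,C_r]$ lies in $[1/A,A]$.

**(R4)** Given $W$, the variable $U$ has a density that is at most $A$, and is at least $1/A$ on $(0,H(2C_r)]$.

Nothing is assumed about the positive half of $F$. The target is
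$$
R_\theta(t,z)=P(T\le t,\ Z\le z),\qquad t\le C_r,\quad z\in(-\infty,\infty]^p.
$$

Let $\mathcal A$ consist of the events $B=\{\delta=d,\ C\in I,\ Z\le z\}$ and $B\cap\{\mathcal T\le t\}$, where $d\in\{0,1\}$, $I$ is an interval and $t\le t_0$. These events are observable because $C\ge t_0$. Let $\mathbb P_n$ be the empirical law of the labeled data. Define $\hat\theta\in\Theta_A$ to minimize
$$
\sup_{E\in\mathcal A}|\mathbb P_n(E)-P_\theta(E)|
$$
to within $1/n$, and put $\hat R=R_{\hat\theta}$. Expectations involving $\hat R$ may be read as outer expectations.

**Theorem 3.** *Let $A$ be sufficiently large, depending on $t_0$ and $C_r$. There is a constant $K$ such that, for all large $n$,*
$$
\sup_{\theta\in\Theta_A}E_\theta\sup_{t\le C_r,\,z}|\hat R(t,z)-R_\theta(t,z)|\le K(\log n)^{-3/4}.
$$
*For each $t\in(t_0,C_r]$ there is $\gamma>0$ such that, for all large $N$,*
$$
\inf_{\hat r}\sup_{\theta\in\Theta_A}E_\theta|\hat r-P_\theta(T\le t)|\ge\gamma(\log N)^{-3/4},
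$$
*where the infimum is over all estimators. The lower bound holds even if all $N$ patients are labeled and it is known that $H(t)=\log(t/t_0)$ and $F$ is standard normal.*

When $\log N=O(\log n)$, the two bounds match. Logarithmic rates are familiar in normal deconvolution (Carroll and Hall, 1988; Fan, 1991), where the usual resolution is $(\log n)^{-1/2}$. Meister (2007) showed that support restrictions can improve it. Here the restriction is $U>0$. The substitution $u=v^2$ turns a Gaussian weight on the half-line into a quartic exponential weight on the line, for which polynomials of degree $k$ have resolution $k^{-3/4}$ (Lubinsky, 2007). Our proof uses this substitution directly.

## 3 Application to the Transformation Model

Suppose that
$$
P(T\le t\mid Z)=g\{h_0(t)+\beta_0^{\mathsf T}Z\},
$$
where $g$ is known and strictly increasing, $h_0(C_r)$ is finite, and $Z$ is not concentrated on an affine hyperplane. Under Theorem 1(a) or Theorem 2, the left side is identified for $t\le C_r$. Applying $g^{-1}$ identifies $\beta_0$, including its length, and $h_0$ on that range. The same theorems determine whether $P(T\le t\mid C,Z)$ varies with $C$. Independent censoring over the study window is thus a property of the observable law, within the stated classes.

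Consider the simulation design of Chan et al. There $\log T$ follows a normal linear model with Gaussian covariates, $C$ is uniform, and the errors are normal mixtures on the logarithmic scale. Now couple $C$ to the regression error through any nondegenerate Gaussian copula, keeping both independent of $Z$. Then $U$ is normal given $W$, and its mean falls on each side of $\log C$ with positive probability. Hence (C3) and (C4) hold. A finite normal mixture is strip analytic and satisfies (3), so Theorem 2(a) applies. The analyst does not need to know the copula family, the logarithmic scale, or that the errors are normal mixtures.

## 4 Discussion

Codes that precede onset are usually treated as false positives. Under model (1), they are the only part of the record that distinguishes between onset times after follow-up ends. An analysis based on our results must therefore keep patients with early codes in the cohort.

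The results rest on the independence in (1), including for patients whose onset follows $C$. It would fail if the tendency to receive an early code itself affected how long a patient stays. Even when (1) holds, Theorem 3 shows that unrestricted dependence is statistically expensive. A practical analysis may still use a parametric model of dependence, and our identification results give conditions under which the target does not depend on that choice. We have not studied the computation of $\hat\theta$ or its finite-sample behavior.

Three questions remain open. We have not described the identified set when the lead is unbounded but not complete, as with Laplace errors. We do not know whether lead completeness suffices for a general window when $H$ is unknown. The rates under bounded lead, or under the transformation model, may also differ from the rate in Theorem 3.

# Supplementary Material

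For a value $w$ of $W$, write $c=H(C)$, and let $c_l,c_r$ be the endpoints of the support of $H(C)$. Define measures on $\mathbb R$ by
$$
P_w^d(du)=P(U\in du,\ \delta=d\mid W=w),\qquad d=0,1.
$$
Thus $P_w^1$ is carried by $(-\infty,c]$ and $P_w^0$ by $(c,\infty)$. Tildes refer to a second structure, and $\kappa=\tilde H\circ H^{-1}$. Two structures are equivalent exactly when they give the same law of $W$ and, for almost every $w$,
$$
P_w^1(\mathbb R)=\tilde P_w^1(\mathbb R),\qquad F*P_w^d(x)=\tilde F*\tilde P_w^d\{\kappa(x)\}\quad(x\le c,\ d=0,1). \tag{A.1}
$$
We discard a null set so that (A.1) and the assumed density properties hold for every remaining $w$. The remaining values of $c$ are dense in $(c_l,c_r)$.

## Appendix A. Verification of Lead Completeness

Let $Q$ have support bounded below, with $F*Q=0$ on a left half-line. After shifting $Q$ to the right, we may assume that it is carried by $[0,\infty)$ and that $F*Q=0$ on $(-\infty,0]$. Put $L_Q(\lambda)=\int e^{-\lambda u}Q(du)$. This function is holomorphic in $\operatorname{Re}\lambda>0$, continuous up to the boundary, and bounded by the total variation norm $\|Q\|$.

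In case (i), $M(\lambda)=\int e^{-\lambda x}F(x)\,dx$ is finite for $\lambda>0$. Fubini's theorem and the monotonicity of $F$ give
$$
M(\lambda)L_Q(\lambda)=\int e^{-\lambda x}F*Q(x)\,dx,\qquad M(\lambda)\ge F(-b)e^{\lambda b}/\lambda\quad(b>0). \tag{A.2}
$$
The integral has modulus at most $\|Q\|/\lambda$. Hence $e^{b\lambda}L_Q(\lambda)$ is bounded on the positive axis. It is also bounded by $\|Q\|$ on the imaginary axis. The Phragmén–Lindelöf principle, applied in the two quadrants and then in the half-plane, bounds it by $\|Q\|$ throughout. Letting $b\to\infty$ gives $Q=0$.

In case (ii), $F*Q$ is real analytic, so it vanishes on $\mathbb R$. The characteristic function of $F$ is nonzero near the origin, so $L_Q$ vanishes on a segment of the imaginary axis. Boundary uniqueness gives $Q=0$.

If $F$ vanishes on a left half-line, any point mass violates the definition. If $F(x)=ke^{bx}$ there, take the measure with masses $1$ and $-e^b$ at $0$ and $1$. This proves Lemma 1. ∎

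## Appendix B. Identification with a Known Earliest Onset

### The scale and error law before $t_0$

**Lemma B1.** *Let $\theta,\tilde\theta\in\mathcal M(t_0)$ be equivalent, and let $\theta$ satisfy (C1) and (C2). After rescaling $\tilde H$ and $\tilde\epsilon$, we have $\kappa(x)=x$ for real $x$ with $-a\le x\le0$, and $\tilde F=F$ on $(-\infty,0)$.*

*Proof.* The event $\{\delta=1,\ C\le t_0+h\}$ has positive probability for every $h>0$, and $t_0<T\le C$ on it. Let $\nu_h$ be the conditional law of $U$ on this event, and let $\mu_h>0$ be its mean. Define $\tilde\nu_h$ and $\tilde\mu_h$ likewise. Averaging (A.1) gives
$$
F*\nu_h(x)=\tilde F*\tilde\nu_h\{\kappa(x)\},\qquad x\le0.
$$
As $h\downarrow0$, both laws concentrate at zero from the right. Thus $F(x-)=\tilde F\{\kappa(x)-\}$, and right continuity gives $F=\tilde F\circ\kappa$ on $(-\infty,0)$. It follows that $D_h=F-F*\nu_h$ equals $\tilde D_h\circ\kappa$ there.

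Let $\chi$ be continuous with compact support in $(-\infty,0)$. By Fubini's theorem and uniform continuity,
$$
\int\chi D_h\,dx=\iint\Big\{\int_e^{e+u}\chi(x)\,dx\Big\}F(de)\,\nu_h(du)=\mu_h\Big\{\int\chi\,dF+o(1)\Big\}.
$$
Now substitute $y=\kappa(x)$ and repeat the calculation for $\tilde\theta$. Since $\tilde F$ is the image of $F$ under $\kappa$ on the negative axis,
$$
\int\chi D_h\,dx=\tilde\mu_h\Big\{\int\frac{\chi}{\kappa'}\,dF+o(1)\Big\}.
$$
Choosing $\chi\ge0$ with $\int\chi\,dF>0$ shows that $\tilde\mu_h/\mu_h$ tends to some $b\in(0,\infty)$. Therefore $\int\chi(1-b/\kappa')\,dF=0$ for every $\chi$. By (C2) and continuity, $\kappa'=b$ between $-a$ and $0$. Divide $\tilde H$ and $\tilde\epsilon$ by $b$, and use $\kappa(0)=0$. If $a<\infty$, both error distribution functions vanish below $-a$, so they agree there too. ∎

### Proof of Theorem 1(a)

Lead completeness forces $a=\infty$. All the measures $P_w^d$ and $\tilde P_w^d$ are carried by $(0,\infty)$. Lemma B1 and (A.1) therefore give
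$$
F*(P_w^d-\tilde P_w^d)(x)=0,\qquad x<\min(c,0).
$$
Hence $P_w^d=\tilde P_w^d$.

Let $c>0$. By (C1), $P_w^1$ has mass arbitrarily close to $c$ on the left, while $\tilde P_w^1$ is carried by $(0,\kappa(c)]$. Thus $\kappa(c)\ge c$. Similarly, $P_w^0$ has mass arbitrarily close to $c$ on the right, so $\kappa(c)\le c$. By continuity, $\kappa$ is the identity on $[0,c_r]$.

So $H=\tilde H$ on $(0,C_r]$, and the conditional laws of $U$ agree on $\mathbb R$. Their masses at infinity then agree as well. Since $P(T\le t\mid W)=P\{U\le H(t)\mid W\}$, the result follows. ∎

### Proof of Theorem 1(b)

After a shift, there is $Q\ne0$ carried by $[1,\infty)$ with $F*Q=0$ on $(-\infty,1]$. Convolve $Q$ with the function $I_{[0,1]}-I_{(1,2]}$. The result is an integrable function $q$ on $[1,\infty)$ with $\int q=0$ and $F*q=0$ on $(-\infty,1]$. It is nonzero, because its Laplace transform is a product of two nonzero holomorphic functions. Scale it so that $\int|q|=1/2$, and choose $u_1$ with $\int_0^{u_1}q\ne0$.

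Take any admissible law of $W$ with $C_l\le t_0$ and $c_r>u_1$. Give $U$ one of the conditional densities
$$
p(u)=\tfrac12e^{-u}+|q(u)|,\qquad \tilde p_w(u)=p(u)+q(u)I(c\le1),\qquad u>0.
$$
Both are positive probability densities, and the first does not depend on $w$. They satisfy (A.1) with the same $H$ and $F$. The values of $P(U\le u_1)$ differ by $P\{H(C)\le1\}\int_0^{u_1}q\ne0$. ∎

### Proof of Theorem 1(c)

We use the convolution theorem of Titchmarsh (1926). For nonzero finite signed measures with supports bounded below, it states that
$$
\inf\operatorname{supp}(Q_1*Q_2)=\inf\operatorname{supp}Q_1+\inf\operatorname{supp}Q_2.
$$

Let $S(x_0)$ be the statement that $\kappa$ is the identity on $[-a,x_0]$ and $\tilde F=F$ on $(-\infty,x_0)$. Lemma B1 gives $S(0)$. Assume $S(x_0)$ with $0\le x_0<c_r$, and put $x_1=\min(x_0+a,c_r)$.

Take $w$ with $x_0<c<x_1$. Then $F*(P_w^d-\tilde P_w^d)=0$ on $(-\infty,x_0)$. This follows from (A.1) on $[-a,x_0)$, and both terms vanish below $-a$. Titchmarsh's theorem gives $P_w^d=\tilde P_w^d$ on $(-\infty,x_0+a)$. This set contains a neighborhood of $c$, so the support argument of part (a) gives $\kappa(c)=c$. Hence $\kappa$ is the identity on $[-a,x_1]$.

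For the same $w$, both $P_w^1$ and $\tilde P_w^1$ are now carried by $(0,c]$, so they are equal. By (A.1), $(F-\tilde F)*P_w^1=0$ on $(-\infty,c]$. Since $\inf\operatorname{supp}P_w^1=0$, Titchmarsh's theorem gives $F=\tilde F$ on $(-\infty,c)$. Letting $c\uparrow x_1$ proves $S(x_1)$.

After finitely many steps, $S(c_r)$ holds. One more application of Titchmarsh's theorem gives, for every $w$,
$$
P_w^d=\tilde P_w^d\quad\text{on }(-\infty,c+a).
$$
Since $\tilde H(t)=H(t)$, we have $\tilde P(T\le t\mid W)=P(T\le t\mid W)$ when $t<C^+$. When $t\ge C^+$, the value lies between $P(T<C^+\mid W)$ and $1$. Averaging given $Z$ proves (2).

For sharpness, start from $\theta$ and choose a measurable $\omega(Z)\in[0,1]$. On the event $\{C^+<t,\ T>C^+\}$, replace $T$ by $t$ with probability $\omega(Z)$ and by $\infty$ otherwise, using independent randomization. Define the surrogate by (1). On this event $\delta=0$ and $\mathcal T>C$, both before and after the change, so the new structure is equivalent to $\theta$. The events $\{C^+=t\}$ and $\{T=C^+\}$ are null. The new risk is therefore the convex combination of the two bounds that puts weight $\omega(Z)$ on the upper bound. ∎

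## Appendix C. Identification for a General Follow-up Window

### A factorization lemma

The next lemma is a uniqueness argument of Wiener–Hopf type. It uses two classical facts.

- *Krein's theorem* (Rosenblum and Rovnyak, 1994, Chapter 6). Let $m$ be a nonzero entire function that is a quotient of bounded holomorphic functions in each of the half-planes $\pm\operatorname{Re}\lambda>0$. Then $m$ has exponential type $\max_\pm\limsup_{s\to\infty}s^{-1}\log|m(\pm s)|$.
- An entire function of exponential type zero that is bounded on a line is constant (Levin, 1996).

**Lemma C1.** *Let $\theta$ satisfy (C3) and (C4). Let $\tilde\theta$ be equivalent to it, with $\kappa(c)=c$ for every $w$. Suppose that, for all $w,w',d,d'$,*
$$
P_w^d*\tilde P_{w'}^{d'}=P_{w'}^{d'}*\tilde P_w^d. \tag{A.3}
$$
*Then $P_w^d=\tilde P_w^d$ for all $w$ and $d$.*

*Proof.* Put $L_w^d(\lambda)=\int e^{\lambda(u-c)}P_w^d(du)$, on $\operatorname{Re}\lambda\ge0$ if $d=1$ and on $\operatorname{Re}\lambda\le0$ if $d=0$. Define $\tilde L_w^d$ likewise. These functions are continuous, bounded by one, and holomorphic in the open half-planes.

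At each $\lambda$ in the relevant half-plane, (C4) provides $w$ with $L_w^d(\lambda)\ne0$. Define $m(\lambda)=\tilde L_w^d(\lambda)/L_w^d(\lambda)$. By (A.3), this does not depend on $w$, and the two definitions agree on the imaginary axis. Moreover $\tilde L_w^d=mL_w^d$ for every $w$. The function $m$ is continuous on the plane and holomorphic off the axis, so it is entire by Morera's theorem. The first equation of (A.1) gives $m(0)=1$.

Fix one $w$. By (C3), there is $\gamma>0$ such that $L_w^1(s)$ and $L_w^0(-s)$ are at least $\gamma/(1+s)$ for $s\ge0$. Hence
$$
0\le m(s)\le(1+|s|)/\gamma,\qquad s\in\mathbb R.
$$
Krein's theorem shows that $m$ has type zero. Then $\{m(\lambda)-1\}/\lambda$ has type zero and is bounded on $\mathbb R$, so it is constant. Thus $m$ is affine. Being nonnegative on $\mathbb R$, it equals one. Uniqueness of Fourier transforms completes the proof. ∎

To verify (A.3), write $P_1=P_w^d$ and $P_2=P_{w'}^{d'}$, and note the identity
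$$
F*(P_1*\tilde P_2-P_2*\tilde P_1)=(F*P_1-\tilde F*\tilde P_1)*\tilde P_2-(F*P_2-\tilde F*\tilde P_2)*\tilde P_1. \tag{A.4}
$$

### Proof of Theorem 2(a)

*The scale.* A strip analytic distribution function is continuous and strictly increasing. So is $v_w=F*P_w^0$. For every $r>0$,
$$
P_w^0\{(c,c+r]\}\,F(x-c-r)\le v_w(x)\le F(x-c), \tag{A.5}
$$
and the first factor is positive by (C3). Together with (3), this gives $F(x-c-2r)\le v_w(x)\le F(x-c)$ for all sufficiently negative $x$. Therefore
$$
v_w^{-1}(y)-F^{-1}(y)\to c\qquad(y\downarrow0). \tag{A.6}
$$

We next show that $\tilde F$ also satisfies (3). If $w'$ has $c'<c$, the preceding bounds and (3) give $v_w/v_{w'}\to0$ at $-\infty$. By (A.1), $\tilde v_w/\tilde v_{w'}\to0$ as well. Inequality (A.5) for $\tilde\theta$ then gives
$$
\tilde F\{y-\kappa(c)-r\}\big/\tilde F\{y-\kappa(c')\}\to0\qquad(y\to-\infty).
$$
The shift $\kappa(c)-\kappa(c')+r$ can be made arbitrarily small, which proves (3) for $\tilde F$. Thus (A.6) holds for $\tilde\theta$, with limit $\kappa(c)$.

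Near $-\infty$, define $\tau_{ww'}=v_w^{-1}\circ v_{w'}$, and define $\tilde\tau_{ww'}$ likewise. By (A.6) and (A.1),
$$
\tau_{ww'}(x)=x+c-c'+o(1),\qquad\tilde\tau_{ww'}(y)=y+\kappa(c)-\kappa(c')+o(1),\qquad\tilde\tau_{ww'}\circ\kappa=\kappa\circ\tau_{ww'}.
$$
Conjugation by the increasing map $\kappa$ preserves the order of these functions. For any four values of $w$, it follows that
$$
c_1-c_2<c_3-c_4\quad\Longrightarrow\quad\kappa(c_1)-\kappa(c_2)\le\kappa(c_3)-\kappa(c_4).
$$
By density and continuity, $\kappa$ has equal increments over subintervals of $(c_l,c_r)$ of equal length. It is therefore affine there. Normalize $\tilde H$ so that $\kappa$ is the identity on this interval.

*The conditional laws.* We may assume $c>c_l$ for every $w$. By (A.1), the real analytic functions $F*P_w^d$ and $\tilde F*\tilde P_w^d$ agree on $(c_l,c)$, and hence on $\mathbb R$. Since $\tilde v_w$ is strictly increasing, (A.1) now shows that $\kappa$ is the identity on $(-\infty,c_r]$.

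The right side of (A.4) vanishes on $\mathbb R$. By (3), $\int e^{-x}F(dx)<\infty$. The characteristic function of $F$ is thus the continuous boundary value of a nonzero function holomorphic in a strip, and it cannot vanish on an interval. Taking Fourier transforms in (A.4) gives (A.3). Lemma C1 shows that the conditional laws of $U$ agree, and the result follows. ∎

### Proof of Theorem 2(b)

Here $\kappa$ is the identity. By (A.1), both differences on the right of (A.4) vanish on a left half-line. The four measures $P_1,P_2,\tilde P_1,\tilde P_2$ have supports bounded below, so the whole right side vanishes on a left half-line. Lead completeness gives (A.3), and Lemma C1 applies. Since $H$ is known, the law of $(U,W)$ determines that of $(T,W)$. ∎

### Verification of (C4) for unimodal densities

If the conditional density $p_w$ is continuous and strictly decreasing on $[c,\infty)$, integration by parts gives
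$$
\lambda\int_c^\infty e^{-\lambda(u-c)}p_w(u)\,du=\int_c^\infty\{1-e^{-\lambda(u-c)}\}\,\{-dp_w(u)\}.
$$
The right side has positive real part when $\operatorname{Re}\lambda\ge0$ and $\lambda\ne0$. The transform is also positive at $\lambda=0$, so it has no zeros in the closed half-plane. Reflection treats a density that is strictly increasing on $(-\infty,c]$. If each case occurs with positive probability, (C4) follows.

## Appendix D. Rate of Convergence of the Estimator

Below, $K$ and $\gamma$ are positive constants that may change from line to line. They depend only on $A,t_0,C_r,p$ and the fixed bounds in the statement being proved.

### Inversion from early codes

**Lemma D1.** *Fix $K_0$ and $u_1$. Let $F$ satisfy (R2), and let $Q$ have a density $q$ on $[0,\infty)$ with $\|q\|_1+\|q\|_\infty\le K_0$. If $k$ is sufficiently large and $\sup_{x\le0}|F*Q(x)|\le e^{-k}$, then*
$$
\sup_{0\le u_0\le u_1}|Q([0,u_0])|\le Kk^{-3/4}.
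$$

*Proof.* We first bound weighted moments of $Q$. For $x\le0$, we also have $|F*Q(x)|\le K_0F(x)\le Ke^{-\gamma x^2}$. Use the geometric mean of the two bounds in (A.2). For $\lambda\ge1$, this gives
$$
M(\lambda)|L_Q(\lambda)|\le K+Ke^{-k/2+K\lambda^2}.
$$
By (R2), $F(-b)\ge A^{-1}e^{-A(b+1)^2}$. Taking $b=\lambda/(4A)$ in (A.2) gives $M(\lambda)\ge e^{\lambda^2/(8A)}/(K\lambda)$. Let $s$ be a sufficiently small fixed multiple of $\sqrt k$. Then $|L_Q|\le e^{-\gamma k}$ on $[s,2s]$.

Also $|L_Q|\le K_0$ in the right half-plane. The two-constants theorem (Ransford, 1995) gives $|L_Q|\le e^{-\gamma k\omega}K_0^{1-\omega}$, where $\omega$ is the harmonic measure of $[s,2s]$ in the half-plane slit along that segment. By scaling, $\omega$ is bounded below by a positive absolute constant on the disc $|\lambda-s|\le s/2$. Cauchy's inequalities therefore give a constant $\gamma_1>0$ with
$$
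\Big|\int u^je^{-su}Q(du)\Big|\le j!\,(2/s)^je^{-\gamma_1k},\qquad j\ge0. \tag{A.7}
$$
Put $m=\lfloor\gamma_1k/5\rfloor$ and $\Lambda^2=sm/e^2$, so that $\Lambda\asymp k^{3/4}$.

We next approximate $I_{[0,u_0]}$ by a polynomial times $e^{-su}$. Let $J$ be the probability density proportional to $\{\sin(v/4)/v\}^4$. It has a finite second moment, and its Fourier transform is supported in $[-1,1]$. Put $v_0=\sqrt{u_0}$ and $J_\Lambda(v)=\Lambda J(\Lambda v)$, and define
$$
\Psi=I_{[-v_0,v_0]}*J_\Lambda,\qquad\psi(u)=\Psi(\sqrt u).
$$
The substitution $u=v^2$ gives
$$
\int_0^\infty|I_{[0,u_0]}-\psi|\,du\le\int2|y|(v_0+|y|)J_\Lambda(y)\,dy\le K/\Lambda. \tag{A.8}
$$
The function $\Psi$ is even, bounded by one, and of exponential type at most $\Lambda$. Bernstein's inequality gives $|\Psi^{(j)}|\le\Lambda^j$ on $\mathbb R$. By Taylor's theorem there is $\psi_m(u)=\sum_{i<m}a_iu^i$ with
$$
|a_i|\le\Lambda^{2i}/(2i)!,\qquad|\psi(u)-\psi_m(u)|\le(\Lambda^2u)^m/(2m)!.
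$$

Let $G$ have the gamma distribution with shape $m$ and scale one, and put
$$
\chi(u)=P(G>su)=e^{-su}\sum_{j<m}(su)^j/j!.
$$
For $u\le u_1$ and large $k$, we have $1-\chi(u)\le(su_1)^m/m!\le e^{-m}$. Since $EG^{m+1}=(2m)!/(m-1)!$,
$$
\int_0^\infty|\psi-\psi_m|\chi\,du\le\frac{\Lambda^{2m}}{(2m)!}\,\frac{EG^{m+1}}{(m+1)s^{m+1}}\le\frac{(\Lambda^2/s)^m}{m!\,s}\le\frac{e^{-m}}s.
$$
With (A.8), these bounds give $\int_0^\infty|I_{[0,u_0]}-\psi_m\chi|\,du\le K/\Lambda$.

Finally, use (A.7) with $(i+j)!\le2^{i+j}i!\,j!$ and $i!/(2i)!\le1/i!$. This gives
$$
\Big|\int\psi_m\chi\,dQ\Big|\le e^{-\gamma_1k}\sum_{i,j<m}4^{i+j}\frac{(\Lambda^2/s)^i}{i!}\le m\,16^me^{m/e^2-\gamma_1k}\le e^{-m}.
$$
Since $\|q\|_\infty\le K_0$, we conclude that $|Q([0,u_0])|\le K/\Lambda+e^{-m}$. ∎

### Stability with unknown scale and error law

**Lemma D2.** *Let $\theta,\tilde\theta\in\Theta_A$ satisfy $\sup_{E\in\mathcal A}|P_\theta(E)-P_{\tilde\theta}(E)|\le\eta$, with $\eta>0$ sufficiently small. Put $\rho=\{\log(1/\eta)\}^{-3/4}$. Then $\sup_{t\le C_r,z}|R_\theta(t,z)-R_{\tilde\theta}(t,z)|\le K\rho$.*

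*Proof.* By (R1), $\kappa'$ is $K$-Lipschitz and lies in $[1/K,K]$.

*Step 1: the scale before $t_0$.* Use the notation of Lemma B1. By (R1), (R3) and (R4), the event $\{\delta=1,\ C\le t_0+h\}$ has probability of order $h^2$. The law $\nu_h$ is carried by $(0,Kh]$, and $\mu_h\asymp h$. The same holds for $\tilde\theta$. For $x\le0$, we therefore have
$$
|F*\nu_h(x)-\tilde F*\tilde\nu_h\{\kappa(x)\}|\le K\eta/h^2.
$$
By (R2), $F*\nu_h=F-\mu_hf+O(h^2)$ uniformly on $(-\infty,0]$, and likewise for $\tilde\theta$. Hence, on that half-line,
$$
|F-\tilde F\circ\kappa-\mu_hf+\tilde\mu_h\,\tilde f\circ\kappa|\le K(h^2+\eta/h^2).
$$
Taking $h=\eta^{1/3}$ gives $|F-\tilde F\circ\kappa|\le K\eta^{1/3}$. Next take $h=\eta^{1/6}$ and put $b=\tilde\mu_h/\mu_h\asymp1$. This gives $|f-b\,\tilde f\circ\kappa|\le K\eta^{1/6}$.

The derivative of $F-\tilde F\circ\kappa$ is $K$-Lipschitz. A backward difference quotient with step $\eta^{1/6}$ therefore gives $|f-\kappa'\,\tilde f\circ\kappa|\le K\eta^{1/6}$. Subtracting the last two bounds and using the lower bound in (R2), we obtain $|\kappa'(x)-b|\le K\eta^{1/6}e^{Kx^2}$.

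Divide $\tilde H$ and $\tilde\epsilon$ by $b$. The rescaled structure satisfies (R1)–(R4) with a larger fixed constant, and
$$
|\kappa(x)-x|\le K\eta^{1/6}e^{Kx^2},\qquad x\le0. \tag{A.9}
$$

*Step 2: reduction to one error law.* For $B=\{\delta=d,\ C\in I,\ Z\le z\}$, let $P_B(du)=P(U\in du,B)$. For $x\le0$,
$$
|F*P_B(x)-\tilde F*\tilde P_B\{\kappa(x)\}|\le\eta.
$$
The functions $F$, $\tilde F$ and $\tilde F*\tilde P_B$ are $K$-Lipschitz on $(-\infty,0]$ and bounded there by $Ke^{-\gamma x^2}$. By Step 1 and (A.9), both $|F(x)-\tilde F(x)|$ and $|\tilde F*\tilde P_B\{\kappa(x)\}-\tilde F*\tilde P_B(x)|$ are at most
$$
K\min(\eta^{1/6}e^{Kx^2},\ e^{-\gamma x^2}).
$$
A weighted geometric mean bounds this minimum by a fixed positive power of $\eta$. Since $\tilde P_B$ is carried by $(0,\infty)$,
$$
\sup_{x\le0}|F*(P_B-\tilde P_B)(x)|\le K\eta^\gamma. \tag{A.10}
$$
Let $u_1$ be a fixed upper bound for $H(2C_r)$ and $\tilde H(2C_r)$. Apply Lemma D1 with $I=[t_0,C_r]$ and sum over $d$ to obtain
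$$
\sup_{u\le u_1,\,z}|P(U\le u,Z\le z)-\tilde P(\tilde U\le u,Z\le z)|\le K\rho. \tag{A.11}
$$

*Step 3: the scale after $t_0$.* Fix $t\in[t_0,C_r]$. Choose an interval $I\subset[t_0,C_r]$ of length $\rho$ that contains $t$, and put $B=\{\delta=0,\ C\in I\}$. The measures $P_B/\rho$ and $\tilde P_B/\rho$ have uniformly bounded masses and densities. Dividing (A.10) by $\rho$ still leaves a bound by a positive power of $\eta$. By Lemma D1, their distribution functions differ by at most $K\rho$ on $[0,u_1]$.

The measure $P_B/\rho$ has no mass below $H(t)-K\rho$. Its density is at least $\gamma$ on $[H(t)+K\rho,\ H(2C_r)]$, an interval whose length is bounded below. The same statements hold for $\tilde\theta$. Comparing the two distribution functions gives $|H(t)-\tilde H(t)|\le K\rho$.

Combine this with (A.11) and the density bound in (R4) to obtain the claim for $t\in[t_0,C_r]$. For $t<t_0$, both risks are zero. ∎

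### Proof of the upper bound in Theorem 3

The class $\mathcal A$ has finite Vapnik–Chervonenkis dimension. Hence $D_n=\sup_{\mathcal A}|\mathbb P_n-P_\theta|$ satisfies $E_\theta D_n\le Kn^{-1/2}$, uniformly in $\theta$ (van der Vaart and Wellner, 1996, Section 2.14). The definition of $\hat\theta$ gives $\sup_{\mathcal A}|P_{\hat\theta}-P_\theta|\le2D_n+1/n$. By Markov's inequality, this is at most $n^{-1/4}$ outside an event of probability $O(n^{-1/4})$. Apply Lemma D2 with $\eta=n^{-1/4}$, and bound the loss by one on the exceptional event. ∎

## Appendix E. The Minimax Lower Bound

Take $H(s)=\log(s/t_0)$, $F$ standard normal, $C$ uniform on $[t_0,C_r]$ and $Z$ constant. Put $u_*=H(t)/2$ and $v_0=\sqrt{u_*}$. Choose a real even Schwartz function $\zeta$ with $\zeta(v_0)\ne0$ whose Fourier transform is supported in $[-1,1]$. For $\Lambda>2$, define
$$
r(v)=v^2\zeta(v)\cos(\Lambda v),\qquad q(u)=\sqrt u\,\zeta(\sqrt u)\cos(\Lambda\sqrt u)\quad(u>0),
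$$
with $q(u)=0$ for $u\le0$. For bounded measurable $\phi$,
$$
\int\phi(u)q(u)\,du=\int_{\mathbb R}\phi(v^2)r(v)\,dv. \tag{A.12}
$$
The Fourier transform $\hat r$ is supported in $\{|\xi|\ge\Lambda-1\}$, and its $L^1$ norm is bounded uniformly in $\Lambda$. In particular $\int q=0$. Scale $\zeta$ once, so that $\|q\|_1\le1/2$ and $\|q\|_\infty\le1$ for every $\Lambda$.

Define $\theta_+$ and $\theta_-$ by the conditional densities
$$
p_w^\pm(u)=(1-\|q\|_1)e^{-u}+|q(u-u_*)|\pm q(u-u_*)I(c\le u_*),\qquad u>0.
$$
Both structures belong to $\Theta_A$ when $A$ is sufficiently large.

*Separation of the risks.* Integration by parts gives
$$
\int_0^{u_*}q(u)\,du=\frac{2v_0^2\zeta(v_0)\sin(\Lambda v_0)}{\Lambda}+O(\Lambda^{-2}).
$$
The two values of $P(T\le t)$ differ by $2P\{H(C)\le u_*\}$ times this integral. If $\Lambda$ is large and $\sin(\Lambda v_0)=1$, they differ by at least $\gamma/\Lambda$.

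*Closeness of the observed laws.* The structures differ only where $c\le u_*<U$. There $\delta=0$, and an uncensored surrogate satisfies $H(\mathcal T)-u_*\le0$. The difference in the probability of a censored surrogate is bounded by the integrated difference of the uncensored densities. By (A.12), the total variation distance between the two laws of $O$ is at most
$$
K\int_{-\infty}^0\Big|\int G_x(v)r(v)\,dv\Big|\,dx,\qquad G_x(v)=\exp\{-(|x|+v^2)^2/2\}. \tag{A.13}
$$
The function $G_x$ is entire. For real $v$ and $y$, with $S=|x|+v^2$,
$$
\operatorname{Re}\{|x|+(v+iy)^2\}^2=(S-y^2)^2-4v^2y^2\ge S^2-6Sy^2\ge S^2/2-18y^4.
$$
Hence $|G_x(v+iy)|\le\exp(-x^2/4-v^4/4+9y^4)$. Shift the contour in the Fourier integral by $|y|=(|\xi|/18)^{1/3}$, in the direction in which $e^{-i\xi v}$ decays. This gives
$$
|\hat G_x(\xi)|\le K\exp(-x^2/4-\gamma|\xi|^{4/3}).
$$
By Parseval's identity, (A.13) is at most $K\exp(-\gamma\Lambda^{4/3})$.

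Let $\Lambda$ be the smallest number above $K_1(\log N)^{3/4}$ with $\sin(\Lambda v_0)=1$. For a sufficiently large constant $K_1$, the laws of $N$ labeled observations under $\theta_+$ and $\theta_-$ are within total variation distance $1/2$. By Le Cam's two-point inequality, every estimator has expected absolute error at least $\gamma/\Lambda$ under one of them. Since $\Lambda\asymp(\log N)^{3/4}$, this completes the proof of Theorem 3. ∎
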